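# Selection Consistency of Cross-Validated Penalization in High-Dimensional Integrative Analysis of Prognosis Data

Claude

*Autonomous unpublished manuscript*

## Summary

Prognosis markers are often identified by pooling several studies, fitting group-penalized accelerated failure time (AFT) models, and tuning by $V$-fold cross validation. The consistency theorem of Ma, Dai, Huang and Xie (2012) does not cover this last step, and cross validation with fixed $V$ is widely regarded as inconsistent for selection. We prove that it is consistent when the number of genes $d$ diverges.

The result covers reweighted group Lasso estimates based on SCAD, MCP, or the group bridge linearized near the origin, given mild concavity and enough iterations. We assume a fixed number of studies, sub-Gaussian errors and covariates, well-conditioned covariances, and independent censoring with sufficient follow-up. The number of markers $q$ may grow, subject to $q^{2+\nu}\log d+\log^3d=o(n)$ and $q\le d^{1-c}$ for some $\nu,c>0$. Signals must dominate $\sqrt{\log d/n}$ times a factor depending on $q$ and the penalty. For the group Lasso itself, with standardized noise genes independent of the markers and a fine tuning grid, we find a sharp transition between consistency and over-selection at $q=d^{1/V}$.

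**Keywords:** Accelerated failure time model; Cross validation; Group bridge; Integrative analysis; Selection consistency

## 1. Introduction

Profiling studies of cancer prognosis measure many genes on few patients, and their marker lists agree poorly. Pooling raw data is a standard remedy. Ma, Dai, Huang and Xie (2012), hereafter MDHX, combined study-specific AFT models, Kaplan–Meier weighted least squares and a group bridge penalty. Their Theorem 2 states that one reweighting step from the group Lasso (GLasso) selects the true markers with probability tending to one. It requires a fixed number of markers, errors independent of the Kaplan–Meier weights, and a deterministic tuning sequence tied to the unknown signal strength. Zhang et al. (2016) developed the theory for further penalties and sparsity structures, again for prescribed tuning sequences. The numerical work of MDHX, however, uses four-fold cross validation.

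Earlier theory suggests that this gap cannot be closed. In fixed dimension, $V$-fold cross validation over-selects with nonvanishing probability (Shao 1993; Zhang 1993). Prediction-based tuning has the same defect for the Lasso (Leng et al. 2006) and SCAD (Wang et al. 2007). In high dimension, selection consistency has been obtained from information criteria (Wang et al. 2013), or from cross validation with a vanishing training fraction (Feng and Yu 2019; Wieczorek and Lei 2022). For ordinary $V$-fold cross validation, Chetverikov et al. (2021) established estimation rates of the Lasso.

We show that ordinary $V$-fold cross validation is selection consistent when $d\to\infty$, under the conditions in Section 3. The reason is that training samples are noisier than the full sample, by the factor $\sqrt{V/(V-1)}$. A tuning value small enough to admit one noise gene into the full-data fit is exceeded by polynomially many noise scores in a training sample. Validation detects the resulting error and rejects that value.

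Compared with Theorem 2 of MDHX, our Theorem 2 uses the cross-validated tuning parameter, lets the number of markers grow, and does not assume independence between errors and weights. In exchange, we modify the bridge weights near zero and impose a follow-up condition and a stronger eigenvalue condition. To our knowledge, both of our theorems are new even for a single uncensored linear regression.

Several ideas come from earlier work. Bellec (2018) derived lower bounds on Lasso prediction error from under-penalization and from shrinkage bias, which underlie our Lemma 4 and Theorem 1(ii). Yang (2007) showed that a fixed split ratio can distinguish procedures with different convergence rates. Meinshausen (2007) argued, for the relaxed Lasso, that bias removal can reconcile prediction with selection. Nason (1996) noted that cross-validated thresholds need adjustment for sample size. Our analysis of the iteration follows Zhang (2010) and Fan et al. (2014).

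Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Integrative Analysis and Penalized Marker Selection

### 2.1 Data and model settings

There are $M\ge1$ independent studies, with sizes $n^{(m)}$ and total size $n$. In study $m$, the log failure time follows

$$T^{(m)}=\alpha^{(m)}+\beta^{(m)\prime}X^{(m)}+\varepsilon^{(m)},\qquad X^{(m)}\in\mathbb R^d. \tag{1}$$

We observe $X$, $Y=\min(T,C)$ and $\delta=1\{T\le C\}$, where $C$ is the log censoring time. The study index is omitted when possible.

Let $\beta$ be the $d\times M$ coefficient matrix, with rows $\beta_j$. Write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set

$$A=\{j:\beta_j\ne0\},\quad q=|A|,\quad b=\min_{j\in A}\|\beta_j\|,\quad t_0=\sqrt{\log d/n},\quad r=\sqrt q\,t_0 .$$

### 2.2 Weighted least squares estimation

Split each study into $V\ge2$ equal parts, independently of the data. This gives validation folds $I_v$ and their complements, the training samples $I_{-v}$. A *sample* $I$ is one of these sets or the full data, and $I^{(m)}$ is its part in study $m$. The loss of MDHX on $I$ is

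$$R_I(\theta)=\frac12\sum_m\min_\alpha\sum_{i\in I^{(m)}}w_i\,(Y_i-\alpha-\theta^{(m)\prime}X_i)^2,\qquad w_i=\frac{\delta_i}{|I^{(m)}|\,\hat G(Y_i-)} . \tag{2}$$

Here $\hat G$ is the Kaplan–Meier estimate of $G(y)=P(C>y)$ computed from $I^{(m)}$. The $w_i$ are the weights of Stute (1993), in the form given by Satten and Datta (2001).

### 2.3 Penalized marker selection

Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing and $(1/L)$-Lipschitz, with $\psi(0)=1$. For a tuning parameter $t>0$, define the penalty weights

$$p_j(\theta)=t\,\psi(\|\theta_j\|/t).$$

The main examples are:

- **Group bridge:** $\psi(x)=\min\{1,(L/x)^{1/2}\}$.
- **Group SCAD:** $\psi(x)=\min\{1,(L+1-x)_+/L\}$.
- **Group MCP:** $\psi(x)=(1-x/L)_+$.

In the first case, $p_j(\theta)=\frac\lambda2\max(\|\theta_j\|,Lt)^{-1/2}$ with $\lambda=2L^{1/2}t^{3/2}$. This is the weight of MDHX with a floor under $\|\theta_j\|$. Similar smoothing is common in reweighted $\ell_1$ methods (Candès et al. 2008).

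### 2.4 Computational algorithm

On a sample $I$, compute

$$\hat\beta^s\in\arg\min_\theta\Big\{R_I(\theta)+\sum_jp^s_j\|\theta_j\|\Big\},\qquad s=0,\dots,\ell, \tag{3}$$

where $p^0_j=t$ and $p^s_j=p_j(\hat\beta^{s-1})$ for $s\ge1$. Denote the output by $\hat\beta_I(t)$. Thus $\ell=0$ gives the GLasso and $\ell=1$ the one-step estimate.

If a minimizer is not unique, take one with at most $n$ nonzero rows, using only the data in $I$. Such a minimizer exists. If the fitted contributions of the active rows are linearly dependent, rescale the rows along that dependence until one vanishes. This preserves the fit and, by optimality, the penalty.

For a deterministic grid $\mathcal T\subset(0,\infty)$, let $\hat t$ be any minimizer over $\mathcal T$ of

$$\mathrm{CV}(t)=\sum_{v=1}^VR_{I_v}\{\hat\beta_{I_{-v}}(t)\}. \tag{4}$$

The selected set $\hat A$ consists of the nonzero rows of the full-data fit at $\hat t$.

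## 3. Asymptotic Properties

The numbers $M$, $V$, $K>1$ and $\nu>0$ are fixed. Everything else may depend on $n$. The following conditions hold in every study.

**(A1)** Observations are iid and $n^{(m)}\ge n/K$. The error is independent of $X$, with mean zero, variance at least $1/K$ and sub-Gaussian norm at most $K$.

**(A2)** For each unit vector $u$, the variable $u'(X-EX)$ has sub-Gaussian norm at most $K$ and variance at least $1/K$.

**(A3)** The censoring time is independent of $(X,\varepsilon)$, has no finite atoms, and may equal $+\infty$. If $\tau$ is the upper endpoint of the support of $T$, then

$$P(C\ge\tau)\ge1/K,\qquad \int_{-\infty}^{\tau}\frac{|dG(y)|}{P(T\ge y)}\le K .$$

**(A4)** We have $d\to\infty$, $1\le q\le d^{1-1/K}$, and $q^{2+\nu}\log d+\log^3d=o(n)$. The grid has at most $d^K$ points. For every fixed $c>0$, it eventually meets $[ct_0,2ct_0]$.

Condition (A3) is a follow-up condition of the type used by Gill (1983), and it includes uncensored data. The grid may contain arbitrarily small and large values. For instance, the powers of two in $[1/n,n]$ qualify when $d\ge n$.

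Let $\omega=\delta/G(T)$. For $j\notin A$, let $\tilde X_j$ be the residual from the population linear regression of $X_j$ on $(1,X_A)$. Define

$$\xi_j=\omega\varepsilon\tilde X_j,\qquad \sigma_j^2=\max_m\frac n{n^{(m)}}E(\xi_j^{(m)})^2,\qquad N_\pi(t)=\sum_{j\notin A}\exp\Big(-\frac{\pi nt^2}{2\sigma_j^2}\Big).$$

Let $t_*$ solve $N_1(t_*)=1$. This is the size of the largest noise score in the full data, to first order. It is not used by the procedure.

### The GLasso estimate

**Theorem 1.** *Suppose that (A1)–(A4) hold, $\ell=0$ and $b/r\to\infty$. Suppose also that in each study $X_{A^c}$ is independent of $X_A$ and has coordinates of variance one. Fix $\kappa>0$.*

*(i) If $q\le d^{1/V-\kappa}$, then $P(\hat A=A)\to1$.*

*(ii) Suppose that $q\ge d^{1/V+\kappa}$, and that the grid eventually meets $[ct_0,c't_0]$ for all fixed $0<c<c'$. Then $P(\hat A\not\subseteq A)\to1$.*

The exponent $1/V$ is therefore sharp. Reweighting removes both this barrier and the independence requirement.

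### The iterative estimate

We add one condition.

**(A5)** We have $\ell\ge1$, $L\ge8K$ and $(4K/L)^\ell\sqrt q\to0$. Moreover $b/(q^{(1+\nu)/2}t_0)\to\infty$, and for every fixed $c>0$,

$$q\,\psi(cb/t_0)+\sqrt q\,\psi(cb/r)\to0 .$$

The first part holds for the one-step estimate if $L/\sqrt q\to\infty$. It also holds for any fixed $L\ge8K$ with $\ell=\lceil\log_2n\rceil$. Taking $\nu\le1$, the signal conditions hold when

$$b\gg Lq^2t_0\quad\text{(bridge)},\qquad b\gg(L+q^{\nu/2})\sqrt q\,t_0\quad\text{(SCAD and MCP)}.$$

For bounded $q$ and $L$, both reduce to $b/\sqrt{\log d/n}\to\infty$. No selection method can work uniformly below the order $\sqrt{\log d/n}$ (Wainwright 2009).

**Theorem 2.** *Under (A1)–(A5), for every $\eta>0$,*

$$P\Big\{\hat t\ge(1-\eta)\sqrt{\tfrac V{V-1}}\;t_*\Big\}\to1,\qquad\text{and}\qquad P(\hat A=A)\to1 .$$

No irrepresentable condition is needed, and the $\sigma_j$ may differ. As an example, take $V=5$, $d=n$, $q=\lfloor n^{0.22}\rfloor$ and $b=1$, with the design and grid of Theorem 1(ii). The cross-validated GLasso then over-selects with probability tending to one. The cross-validated bridge iteration, with $L=8K$ and $\ell=\lceil\log_2n\rceil$, recovers $A$ with probability tending to one.

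## 4. Discussion

The theorems concern the usual convention, in which the loss is an average and $\hat t$ is carried unchanged to the full data. They do not cover leave-one-out cross validation, a rescaled $\hat t$, or bridge weights without a floor. We do not claim that the powers of $q$ in (A4) and (A5) are optimal.

The effect depends on $d^{1/V}$ dominating logarithmic factors. Convergence can therefore be very slow for large $V$, and the results do not exclude false positives in datasets of ordinary size. We report no numerical study.

## Appendix: Proofs

Constants in $\lesssim$ and $\asymp$ may depend on $K,M,V,\nu$ and on any fixed small number $\eta$. We work on events of probability tending to one, on which the $o(\cdot)$ terms are uniform. The loss is shift invariant, so assume $EX=0$.

Let $\Sigma$ act on column $m$ of a matrix by $\mathrm{Cov}(X^{(m)})$. Its eigenvalues are at least $1/K$ and are bounded above. Write

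$$R_I(\beta+h)=R_I(\beta)-\langle Z_I,h\rangle+\tfrac12\|h\|_I^2,\qquad \|h\|_I^2=\langle h,H_Ih\rangle,$$

and $\|h\|_\Sigma^2=\langle h,\Sigma h\rangle$. In each study, $H_I=\sum w_i(X_i-\bar X)(X_i-\bar X)'$ and $Z_I=\sum w_i(X_i-\bar X)\varepsilon_i$, where $\bar X$ is the weighted mean.

Let $\beta_I^o$ minimize $R_I$ among matrices supported on $A$. Put

$$g_I=\beta^o_I-\beta,\qquad S_I=-\nabla R_I(\beta_I^o),\qquad e_v(t)=\hat\beta_{I_{-v}}(t)-\beta .$$

The rows of $S_I$ in $A$ vanish. Let $\bar\xi_{I,j}\in\mathbb R^M$ contain the study averages of $\xi_j$ over $I$. Let $\|h\|_{2,1}=\sum_j\|h_j\|$, and let $\|h\|_{(k)}$ be the norm of the $k$ largest rows of $h$. We drop $I$ when it is clear.

### Preliminary lemmas

**Lemma 1.** *With probability tending to one, the following hold for all samples.*

*(a) For all $k\ge1$ and all $h,h'$ with at most $k$ nonzero rows,*
$$|\langle h,(H-\Sigma)h'\rangle|\lesssim(\sqrt kt_0+kt_0^2)\|h\|\|h'\|.$$

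*(b) $\|Z_A\|+\|g\|=o(r)$.*

*(c) $\max_{j\notin A}\|S_j-\bar\xi_j\|=o(t_0)$ and $\max_j\|S_j\|\lesssim t_0$.*

*(d) For all $v$ and $t\in\mathcal T$, both $h=e_v(t)$ and $h=e_v(t)-g_{I_{-v}}$ satisfy*
$$|\langle Z_{I_v},h\rangle|\lesssim t_0\|h\|,\qquad \big|\|h\|_{I_v}^2-\|h\|_\Sigma^2\big|\lesssim t_0\|h\|^2 .$$

*Proof.* Fix a study and a sample, containing $n'\asymp n$ of its subjects. Let $\mathcal Y(y)$ be the number at risk. Stopped at the largest observation, $\hat G/G-1$ is a martingale (Gill 1980, Section 3.2), with predictable variation

$$\int\frac{\hat G(y-)^2}{G(y)^2}\,\frac{1\{\mathcal Y(y)>0\}}{\mathcal Y(y)}\,\frac{|dG(y)|}{G(y)} .$$

Since $\mathcal Y(y)$ is binomial, $E[1\{\mathcal Y>0\}/\mathcal Y]\le2/\{n'P(T\ge y)G(y)\}$. Thus (A3) bounds the expected variation by $2K^5/n'$. Doob's inequality gives

$$n'w_i=\omega_i\{1+O_p(n^{-1/2})\}\quad\text{uniformly in }i. \tag{5}$$

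Also $0\le\omega\le K$, $E(\omega\mid X,\varepsilon)=1$, and $n^{-1/2}=o(t_0)$.

(a) Apply Bernstein's inequality on a $1/4$-net of the unit sphere of each support. A union bound over supports and over $k$ gives, for all $k$-sparse unit vectors $u$,

$$\Big|\frac1{n'}\sum\omega_i(u'X_i)^2-u'\Sigma u\Big|\lesssim\sqrt kt_0+kt_0^2,\qquad \Big|\frac1{n'}\sum\omega_iu'X_i\Big|\lesssim\sqrt kt_0 .$$

The second bound uses the sub-Gaussian tail of $\omega u'X$. By (5), both bounds persist with weights $w_i$, and $\sum w_i\to1$ in probability. Centering changes the quadratic form by $O(kt_0^2)$. Polarization and summation over studies give (a).

(b), (c) Let $U$ be any $X_j$ or $\tilde X_j$. Bernstein's inequality shows that $n'^{-1}\sum\omega_i|\varepsilon_iU_i|\lesssim1$ and $|\sum w_iU_i|\lesssim t_0$, uniformly in $j$. Since $\sum w_i\varepsilon_i=O_p(n^{-1/2})$, equation (5) yields

$$\sum w_i(U_i-\bar U)\varepsilon_i=\frac1{n'}\sum\omega_i\varepsilon_iU_i+O_p(n^{-1/2}) \tag{6}$$

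uniformly in $j$. The average on the right is centered and has variance $O(1/n)$. Hence $\|Z_A\|=O_p(\sqrt{q/n})=o_p(r)$. Part (a) and $g_A=H_{AA}^{-1}Z_A$ give (b).

Within a study, write $\tilde X_j=u_j'X$. The vector $u_j$ has bounded norm, is supported on $A\cup\{j\}$, and satisfies $u_j'\Sigma g=0$. Since $S_A=0$,

$$S_j=u_j'S=u_j'Z-u_j'(H-\Sigma)g .$$

The last term is $O(qt_0^2)=o(t_0)$. Now (6) gives the first claim in (c), and Bernstein's inequality gives the second.

(d) Condition on $I_{-v}$, so that the at most $2d^K$ matrices $h$ are fixed. In each study, apply Bernstein's inequality to the validation averages of $\omega(h'X)^2$, $\omega h'X$, $\omega\varepsilon h'X$ and $\omega|\varepsilon h'X|$, with failure probability $d^{-K-1}$. A union bound and (5) finish the proof as above. ∎

We record three consequences.

First, call $h$ *$k$-concentrated* if $\|h\|_{2,1}\lesssim\sqrt k\|h\|$. Split its rows into blocks of size $k$, in decreasing order of norm. The block norms sum to at most $\|h\|+\|h\|_{2,1}/\sqrt k$. Thus, if $h,h'$ are $k$-concentrated and $kt_0^2\le1$,

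$$|\langle h,(H-\Sigma)h'\rangle|\lesssim\sqrt kt_0\|h\|\|h'\| . \tag{7}$$

Second, part (d) gives

$$\mathrm{CV}(t)-\sum_vR_{I_v}(\beta)=\sum_v\Big[\tfrac12\{1+o(1)\}\|e_v(t)\|_\Sigma^2+O(t_0\|e_v(t)\|)\Big]. \tag{8}$$

Third, let $h=\hat\beta_I(t)-\beta_I^o$. All penalty weights are at most $t$, so every row of $S-Hh$ has norm at most $t$. For $kt_0^2\le1$, part (a) and the Cauchy–Schwarz inequality therefore give

$$\|S\|_{(k)}\le\sqrt k\,t+O(\|h\|_I). \tag{9}$$

We next locate the noise scores. Because $E(\omega^2\mid X,\varepsilon)\ge1$, we have $\sigma_j\asymp1$. For $t\asymp t_0$ and $\pi\in[1/2,1]$, termwise comparison gives

$$d^{c\eta}\le\frac{N_\pi((1-\eta)t)}{N_\pi(t)}\le d^{c'\eta}, \tag{10}$$

where $c,c'>0$ do not depend on $\eta\in(0,1)$.

**Lemma 2.** *Let $\pi=1$ for the full sample and $\pi=1-1/V$ for a training sample. Fix $\eta\in(0,1)$ and a deterministic $t\asymp t_0$. Each of the following holds with probability tending to one.*

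*(i) Fewer than $N_\pi(t)$ rows satisfy $\|S_j\|>(1+\eta)t$.*

*(ii) If $k\to\infty$ is deterministic and $k\le N_\pi(t)$, then $\|S\|_{(k)}\ge(1-\eta)\sqrt k\,t$.*

*Proof.* Uniformly over $j\notin A$ and $t\asymp t_0$,

$$P(\|\bar\xi_j\|>t)=d^{o(1)}\exp\{-\pi nt^2/(2\sigma_j^2)\}. \tag{11}$$

For the upper bound, apply Bernstein's inequality with the exact variance on an arbitrarily fine net of the unit sphere of $\mathbb R^M$.

For the lower bound, retain a study attaining the maximum in $\sigma_j^2$ and use Cramér's theorem. For iid centered variables with bounded sub-exponential norm and variance bounded below, it states that the standardized sum has tail $\{1+o(1)\}\{1-\Phi(x)\}$, uniformly for $0\le x=o(n^{1/6})$ (Saulis and Statulevičius 1991, Chapter 3). Here $x\asymp\sqrt{\log d}=o(n^{1/6})$.

By (10) and (11), the expected number of rows with $\|\bar\xi_j\|>(1+\eta/2)t$ is $o\{N_\pi(t)\}$. Markov's inequality and Lemma 1(c) prove (i).

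For (ii), let $Q$ count the rows with $\|\bar\xi_j\|>(1-\eta/4)t$. By (10) and (11), $EQ\ge2k$ eventually. Since $EQ\le k+dP(Q\ge k)$, the variable $U=\|\bar\xi\|_{(k)}$ satisfies

$$P\{U\ge(1-\eta/4)\sqrt kt\}\ge1/d. \tag{12}$$

We use Theorem 4 of Adamczak (2008). Let $U=\sup_f|\sum_if(W_i)|$ over a countable class, with independent $W_i$ and centered summands. Put $\varsigma^2=\sup_f\sum_iEf(W_i)^2$, and let $F$ be the sub-exponential norm of $\max_i\sup_f|f(W_i)|$. For $0<\zeta<1$ and $x>0$,

$$P(|U-EU|>\zeta EU+x)\le2e^{-x^2/(4\varsigma^2)}+6e^{-c_\zeta x/F}.$$

Our $U$ is such a supremum, over unit matrices with at most $k$ nonzero rows. We have $\varsigma^2\lesssim1/n$ and $F\lesssim\sqrt k\log(nd)/n$. For $x=\zeta\sqrt kt$, the two exponents are at least constant multiples of $k\log d$ and $\sqrt{n\log d}/\log(nd)$. Both dominate $\log d$, so the probability is $o(1/d)$.

Comparison with (12) gives $(1+\zeta)EU+\zeta\sqrt kt\ge(1-\eta/4)\sqrt kt$. For sufficiently small fixed $\zeta$, the lower tail bound then gives $U\ge(1-\eta/2)\sqrt kt$ with probability tending to one. Lemma 1(c) completes the proof. ∎

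**Lemma 3.** *Fix $\eta\in(0,1)$ and let $t\gtrsim t_0$. For a sample, set*

$$B=\{j:\|S_j\|>(1-\eta)t\},\qquad h^s=\hat\beta^s-\beta^o,\qquad a=\|p(\beta^o)_A\|.$$

*Suppose that $q+|B|\le k$ and $kt_0^2=o(1)$. If $\ell\ge1$, suppose also that $\rho=4K/L\le1/2$. Then, uniformly in $s\le\ell$, the matrix $h^s$ is $k$-concentrated and $\|h^s\|\lesssim\sqrt kt$. If $B=\varnothing$ and $\ell\ge1$, then*

$$\|h^\ell\|\le4Ka+2K\rho^\ell\sqrt qt,\qquad \frac{\|h^{\ell-1}\|}L\le\frac a2+\frac{\rho^\ell\sqrt qt}2 . \tag{13}$$

*Proof.* Taking the inner product of the optimality condition with $h=h^s$ gives

$$\|h\|_I^2\le\|p_A^s\|\,\|h\|+\sum_{j\notin A}(\|S_j\|-p_j^s)\|h_j\| .$$

For $s\ge1$, the Lipschitz property gives $\|p_A^s\|\le a+\|h^{s-1}\|/L$, and $p_j^s\ge t-\|h_j^{s-1}\|/L$ for $j\notin A$. Hence

$$\|h\|_I^2+\eta t\|h_{(A\cup B)^c}\|_{2,1}\le\Delta_s\|h\|, \tag{14}$$

where $\Delta_0=\sqrt qt+\|S_B\|$ and $\Delta_s=a+\|S_B\|+2\|h^{s-1}\|/L$.

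Lemma 1(c) gives $\Delta_0\lesssim\sqrt kt$. If $\Delta_s\le2\Delta_0$, then (14) makes $h$ $k$-concentrated. By (7), $\|h\|_I^2\ge\|h\|^2/(2K)$ eventually, so $\|h^s\|\le2K\Delta_s$. Since $a\le\sqrt qt$,

$$\Delta_{s+1}\le a+\|S_B\|+\rho\Delta_s\le2\Delta_0 .$$

The induction therefore continues with the same constants. When $B=\varnothing$, the recursion gives $\Delta_s\le2a+\rho^s\sqrt qt$, which proves (13). ∎

From now on, put $\pi=1-1/V$ and define $t_q$ by $N_\pi(t_q)=q$. By (A4), $t_q\asymp t_*\asymp t_0$. Choose a grid point $t^\dagger\asymp t_0$ so large that $t^\dagger\ge t_*/\sqrt\pi$ and $\max_j\|S_j\|\le t^\dagger/2$ in every sample.

**Lemma 4.** *Under the assumptions of either theorem, for each $\eta\in(0,1)$, with probability tending to one,*

$$\max_v\|e_v(\hat t)\|\lesssim r,\qquad \hat t\ge(1-\eta)t_q .$$

*Proof.* Lemmas 1(b) and 3 give $\|e_v(t^\dagger)\|\lesssim r$. The first claim follows from (8) and $\mathrm{CV}(\hat t)\le\mathrm{CV}(t^\dagger)$.

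In a training sample, $h=\hat\beta(\hat t)-\beta^o$ has at most $n+q$ nonzero rows. Lemma 1(a) thus gives $\|h\|_I\lesssim\sqrt{\log d}\;r$.

Condition (A4) implies $q\log^2d=o(n)$. By (10), we can choose an integer $k$ with

$$k/(q\log d)\to\infty,\qquad kt_0^2\le1,\qquad k\le N_\pi((1-\eta/3)t_q).$$

Lemma 2(ii) and (9) give $(1-2\eta/3)\sqrt kt_q\le\sqrt k\,\hat t+o(\sqrt kt_0)$. This proves the second claim. ∎

Suppose now that $\hat t\ge t^\dagger$. Under either theorem $b\gg r$, so Lemma 4 shows that all rows in $A$ of each training fit are nonzero. The optimality condition, Lemma 3 and (7) then give, in each training sample,

$$\|p_A^\ell\|=\|(Hh^\ell)_A\|\lesssim\|h^\ell\|_I\lesssim r\qquad\text{at }\hat t. \tag{15}$$

We will also use a standard uniqueness argument. Suppose the minimizer of (3) restricted to $A$ has gradient norm strictly below $p_j^s$ for every $j\notin A$. Then it is the unique unrestricted minimizer, because all minimizers have the same gradient and $H_{AA}$ is positive definite.

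### Proof of Theorem 1

The $\sigma_j$ are equal, so

$$\frac{t_q^2}{t_*^2}=\frac V{V-1}\Big(1-\frac{\log q}{\log d}\Big)+o(1). \tag{16}$$

Since $\|p_A^0\|=\sqrt qt$, equation (15) gives $\hat t\lesssim t_0$.

For $t\lesssim t_0$, let $\beta^t$ be the GLasso restricted to $A$, and let $S^t=-\nabla R(\beta^t)$. Its optimality condition gives $\|\beta^t-\beta^o\|\lesssim r$. In particular, its rows in $A$ are nonzero. Since $\Sigma_{A^cA}=0$, Lemma 1(a) gives

$$\max_{j\notin A}\|S_j^t-S_j\|\lesssim qt_0^2=o(t_0). \tag{17}$$

In the full sample,

$$\max_j\|S_j\|=\{1+o_p(1)\}t_* . \tag{18}$$

The upper bound is Lemma 2(i). The lower bound follows from (10) and Lemma 2(ii), applied at $(1-\eta)t_*$ with $k=\lfloor\log d\rfloor$.

*Part (i).* By (16) and Lemma 4, $\hat t/t_*$ exceeds a constant larger than one. Equations (17) and (18) show that $\beta^{\hat t}$ is the unique full-data fit. Its support is $A$.

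*Part (ii).* Fix a small $\eta>0$. Consider a training sample and $(1+\eta)t_q\le t\lesssim t_0$. Let

$$B=\{j\notin A:\|S_j^t\|>(1-\eta/4)t\}.$$

By (17), each such row has $\|S_j\|>(1+\eta/2)t_q$. Lemma 2(i) and (10) give $|B|=o(q)$, uniformly in $t$.

Put $h=\hat\beta(t)-\beta^t$. Subtract the two optimality conditions and use monotonicity of the subdifferential on $A$. This gives

$$\|h\|_I^2+\tfrac\eta4t\|h_{(A\cup B)^c}\|_{2,1}\le\|S_B^t\|\,\|h\|=o(r)\|h\| .$$

Thus $h$ is $q$-concentrated, and (7) yields $\|h\|=o(r)$.

Let $z$ have rows $\beta_j/\|\beta_j\|$ for $j\in A$, and define $z^t$ similarly from $\beta^t$. Then $\|z^t-z\|\lesssim r/b=o(1)$, and

$$(\beta^t-\beta)_A=H_{AA}^{-1}(Z_A-tz^t).$$

By Lemma 1(a) and (b), $e_v(t)$ is within $o(r)$ of the matrix equal to $-t\Sigma_{AA}^{-1}z$ on $A$ and zero elsewhere. Since $q\to\infty$, equation (8) becomes

$$\mathrm{CV}(t)-\sum_vR_{I_v}(\beta)=\frac V2t^2\langle z,\Sigma_{AA}^{-1}z\rangle+o(qt_0^2).$$

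Here $\langle z,\Sigma_{AA}^{-1}z\rangle\asymp q$. A grid point in $[(1+\eta)t_q,(1+2\eta)t_q]$ therefore beats every $t\ge(1+3\eta)t_q$ in the range considered. Hence $\hat t\le(1+3\eta)t_q$.

For small $\eta$, equation (16) shows that $\hat t/t_*$ is below a constant smaller than one. By (17) and (18), $\beta^{\hat t}$ violates the full-data optimality condition outside $A$. Any minimizer supported on $A$ would equal $\beta^{\hat t}$. Thus $\hat A\not\subseteq A$. ∎

### Proof of Theorem 2

Put $\bar t=t_*/\sqrt\pi$, so that $N_\pi(\bar t)=1$.

*Step 1: the lower bound on $\hat t$.* It suffices to consider subsequences along which $\log q/\log d$ converges. If the limit is zero, (10) gives $t_q/\bar t\to1$, and Lemma 4 proves the bound.

Suppose the limit is positive. Choose $\eta_1>0$ so small that

$$N_\pi((1-3\eta_1)t_q)\le qd^{3c'\eta_1}\le q^{1+\nu}.$$

By Lemma 2(i), each training sample has at most $q^{1+\nu}$ rows with $\|S_j\|>(1-\eta_1)^2t_q$. Lemma 3 therefore applies with $k=\lceil2q^{1+\nu}\rceil$, uniformly for $t\in[(1-\eta_1)t_q,t^\dagger]$. By Lemma 4, we need only consider $\hat t$ in this interval.

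On this interval, every training iterate is within $O(\sqrt kt_0)=o(b)$ of $\beta$. Monotonicity of $\psi$ gives

$$\|p_A^\ell\|\le\sqrt q\,t\,\psi\{b/(2t)\}.$$

Fix $v$, and write $h=h^\ell$, $g$ and $\beta^o$ for the quantities computed on $I_{-v}$. Then

$$R_{I_v}(\beta^o+h)-R_{I_v}(\beta^o)=\tfrac12\|h\|_{I_v}^2-\langle Z_{I_v},h\rangle+\langle h,H_{I_v}g\rangle .$$

We bound the last term by comparing it with its training version. The matrix $g$ is supported on $A$, and $\|(H_{I_{-v}}h)_A\|\le\|p_A^\ell\|$ by optimality. Thus (A5) gives

$$|\langle h,H_{I_{-v}}g\rangle|\lesssim q\,t_0^2\,\psi\{b/(2t^\dagger)\}=o(t_0^2).$$

Applying (7) to both samples and using (A4),

$$|\langle h,(H_{I_v}-H_{I_{-v}})g\rangle|\lesssim\sqrt{kq}\,t_0^2\|h\|=o(t_0)\|h\| .$$

Together with Lemma 1(d), these bounds yield, for grid points in the interval,

$$R_{I_v}(\beta^o+h)-R_{I_v}(\beta^o)=\tfrac12\{1+o(1)\}\|h\|_\Sigma^2+O(t_0\|h\|)+o(t_0^2). \tag{19}$$

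At $t^\dagger$ we have $a\le\sqrt qt^\dagger\psi\{b/(2t^\dagger)\}=o(t_0)$, so (13) gives $\|h\|=o(t_0)$. Sum (19) over $v$ and use $\mathrm{CV}(\hat t)\le\mathrm{CV}(t^\dagger)$. It follows that $\|h\|\lesssim t_0$ at $\hat t$ in every training sample. By (7), also $\|h\|_{I_{-v}}\lesssim t_0$.

Now let $k'=\lfloor\log d\rfloor$. By (10), $k'\le N_\pi((1-\eta/3)\bar t)$ eventually. Lemma 2(ii) and (9) give

$$(1-2\eta/3)\sqrt{k'}\,\bar t\le\sqrt{k'}\,\hat t+O(t_0).$$

Hence $\hat t\ge(1-\eta)\bar t$, which is the first assertion.

*Step 2: the weights on $A$ are negligible.* We show that $a=o(\hat t)$ in the full sample. By (A5), there is a deterministic $\Lambda\to\infty$ with $\sqrt q\,\psi\{b/(2\Lambda r)\}\to0$.

If $\hat t\le\Lambda r$, the claim follows from monotonicity of $\psi$ and $\|\beta_j^o\|\ge b/2$ for $j\in A$.

If $\hat t>\Lambda r$, consider a training sample and denote its value of $a$ by $a'$. By (13) and (15),

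$$a'\le\|p_A^\ell\|+\|h^{\ell-1}\|/L\le O(r)+a'/2+o(\hat t).$$

Thus $a'=o(\hat t)$. The training and full-sample versions of $\beta^o$ differ by $o(r)$. The Lipschitz property then gives $a=o(\hat t)$.

*Step 3: exact selection.* In the full sample, Lemma 2(i) gives $\max_j\|S_j\|\le\{1+o_p(1)\}t_*$. By Step 1, there is a fixed $\eta_0>0$, depending only on $V$, such that

$$\max_j\|S_j\|\le(1-\eta_0)\hat t$$

with probability tending to one. Lemma 3 applies with $B=\varnothing$. Step 2, (13) and (A5) give $\|h^{\ell-1}\|/L=o(\hat t)$. Consequently,

$$\|p_A^\ell\|=o(\hat t),\qquad \min_{j\notin A}p_j^\ell\ge\{1-o(1)\}\hat t .$$

Let $\check\beta$ minimize the last objective in (3) among matrices supported on $A$. Its optimality condition gives $\|\check\beta-\beta^o\|\le2K\|p_A^\ell\|=o(\hat t)$. By Lemma 1(a), for every $j\notin A$,

$$\|\nabla_jR(\check\beta)\|\le(1-\eta_0)\hat t+o(\hat t)<p_j^\ell .$$

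Hence $\check\beta$ is the unique full-data fit.

Finally, for $j\in A$, we have $a\ge p_j(\beta^o)\ge\hat t-\|\beta_j^o\|/L$. Thus $\|\beta_j^o\|\ge L(\hat t-a)\ge\hat t$ eventually. Since $\|\check\beta-\beta^o\|=o(\hat t)$, no row of $\check\beta$ in $A$ vanishes. Therefore $\hat A=A$ with probability tending to one. ∎
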